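# Sharp Oracle Rates for Semiparametric Differential Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A differential graph records how a network changes between two conditions. In the transelliptical model of Xu and Gu, it is the difference $\Delta^*$ of two $d\times d$ latent precision matrices. With $s_1$ large entries, $s_2$ small entries and $n$ observations per condition, their squared Frobenius error bound is $M^2(s_1+s_2\log d)/n$, where $M\ge\|\Delta^*\|_{1,1}$. We construct a rank-based estimator whose risk is of order
$$\frac{s_1+\|\Delta^*\|_F^2\log(1+s_1/n)+s_2\log d}{n}.$$
It needs no bound $M$ and only one of their four matrix $\ell_1$-norm conditions. It also needs only $n\gtrsim\log d$, whatever the number of changed edges. We prove that all three terms are minimax optimal. The middle term persists even for Gaussian data with known support, so it determines exactly when the oracle rate $s_1/n$ is attainable.

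## 1 Introduction

Many studies of genetic networks ask which interactions differ between two groups of subjects. Since expression data are often far from Gaussian, Xu and Gu [18] modeled the groups by transelliptical distributions with latent correlation matrices $\Sigma_X,\Sigma_Y$. Their target is $\Delta^*=\Theta_Y-\Theta_X$, where $\Theta=\Sigma^{-1}$. Their main result is that a nonconvex penalty removes the factor $\log d$ from the cost of the large entries:
$$\|\widehat\Delta-\Delta^*\|_F^2\lesssim M^2\,\frac{s_1+s_2\log d}{n},\qquad M\ge\|\Delta^*\|_{1,1}.\tag{1.1}$$

The constant $M$ limits this result. It grows linearly in $s=s_1+s_2$ when the changes have constant size. Moreover, an entry counts as large only above the level $M\sqrt{\log d/n}$, which forces $s_1\lesssim\sqrt{n/\log d}$. The analysis also requires $n\gtrsim s\log d$ and bounded $\ell_1$ norms for all of $\Sigma_X,\Sigma_Y,\Theta_X,\Theta_Y$.

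In this paper, we find the optimal form of (1.1). We assume bounded spectra, a bound on $\|\Sigma_X\|_1$ and $n\gtrsim\log d$. We call an entry large when it exceeds a constant multiple of $\sqrt{\log d/n}$. The factor $M^2$ can then be replaced by the additive term $\|\Delta^*\|_F^2\log(1+s_1/n)/n$, and no estimator can avoid this term. Our estimator uses no knowledge of $s_1$, $s_2$, $M$ or $\|\Delta^*\|_F$.

Section 2 discusses earlier work. Section 3 gives the model and the estimator, Section 4 states the theorems, and Section 5 concludes. All proofs are in the appendices.

**Notation** For a matrix $A$, $\|A\|_1$ and $\|A\|_2$ are induced norms, while $\|A\|_{1,1}$, $\|A\|_F$ and $\|A\|_{\infty,\infty}$ are the entrywise $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. $A_S$ is the restriction to an index set $S$. The map $\mathrm{soft}_\theta(x)=\mathrm{sign}(x)(|x|-\theta)_+$ acts entrywise, and $\circ$ between arrays is the entrywise product. Positive constants $c,C,c_0,C_0,\dots$ depend only on the constant $K$ of Assumption 4.1.

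## 2 Related Work

One line of research estimates $\Delta^*$ directly, through a Dantzig-type program [22] or the D-trace loss [19]. Jiang, Wang and Leng [9] obtain entrywise bounds that grow with the squared node degree, under irrepresentability. Cai and Zhang [5] prove the squared Frobenius rate $s\log d/n$ for Gaussian data. They need no $\ell_1$-norm condition, but assume $\|\Delta^*\|_F=O(1)$ and $s\log d\lesssim n$. Minimax bounds carrying the factor $\log d$ appear in [21], and nonconvex penalties for multi-attribute data are studied in [16].

A second approach estimates the two precision matrices separately. If both have bounded $\ell_1$ norm, CLIME [4, 11] has entrywise error $O(\sqrt{\log d/n})$, and thresholding the difference gives $s\log d/n$. The closest work to ours is [18], which separates large from small entries. To our knowledge, the optimal rate for that problem was not known.

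We borrow several ideas. The logarithm in our rate is related to the one for quadratic functionals of sparse vectors [6]. Our lower bound builds on the sparse mixtures used there and in [7, 15]. The estimator combines block thresholding [3], proximal steps under convex side constraints [13], and fresh samples across iterations [8]. Our moment bound for Kendall's tau follows [1, 14, 17] in combining concentration of rank statistics with an expansion of the sine. Sub-Gaussianity of signs is the key step in [1]. We obtain it from a spherical Brascamp–Lieb inequality [2], whose Gaussian counterpart is applied to sums of signs in [10].

## 3 Semiparametric Differential Graph Models

### 3.1 Transelliptical Distribution

**Definition 3.1** ([11]). Let $d\ge2$ and let $\Sigma$ be a positive definite correlation matrix. A vector $X\in\mathbb R^d$ is transelliptical with latent correlation $\Sigma$ if, for some strictly increasing $f_1,\dots,f_d$,
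$$(f_1(X_1),\dots,f_d(X_d))^\top\overset{d}{=}\xi\,\Sigma^{1/2}\eta .$$
Here $\eta$ is uniform on the unit sphere and $\xi>0$ is independent of $\eta$.

### 3.2 Kendall's tau Statistic

Given $m\ge2$ observations and a pair $e=\{i<i'\}$, put $\sigma_e=\mathrm{sign}(X_i-X_{i'})\in\{\pm1\}^d$. Let $\widehat T$ be the average of $\sigma_e\sigma_e^\top$ over all pairs. Its mean $T$ satisfies $\Sigma=\sin(\pi T/2)$ entrywise [11, 12]. We call $\widehat\Sigma=\sin(\pi\widehat T/2)$ the *Kendall matrix* of the sample.

### 3.3 Latent Differential Graph Models and the Estimator

We observe two independent samples of size $n$ from transelliptical distributions with latent correlations $\Sigma_X$ and $\Sigma_Y$. Their radial laws and marginal transformations may differ. The population score is
$$G(A)=\Sigma_XA\Sigma_Y-(\Sigma_X-\Sigma_Y)=\Sigma_X(A-\Delta^*)\Sigma_Y .$$
We estimate $G$ in two ways. A coarse estimate is controlled uniformly in $A$ and can be reused. A fine estimate avoids the factor $\log d$ but needs fresh data.

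Let $K$ be as in Assumption 4.1. For a small constant $c_0$, set
$$k=\Big\lfloor \frac{c_0n}{\log d}\Big\rfloor,\quad \mu=\frac{5K^2}{\sqrt k},\quad \lambda=20K\mu,\quad b=4K^2,\quad \nu=b\lambda,\quad t_0=\lceil2K^4\log n\rceil .$$
Thus $\mu$, $\lambda$ and $\nu$ are of order $\sqrt{\log d/n}$. The iterates lie in the convex set
$$\mathcal K=\{A=A^\top:\ \|A\|_2\le K,\ \|A\|_1\le K\sqrt k\}.$$

**Coarse score.** Let $\bar\Sigma_X,\bar\Sigma_Y$ be the Kendall matrices of the first $\lfloor n/2\rfloor$ observations in each sample. Let $\Pi$ project each column of a matrix onto the Euclidean ball of radius $K^2$. Define
$$\Psi(B)=\mathrm{soft}_\mu\big(\Pi(\mathrm{soft}_\mu B)\big),\quad V(A)=\Psi(A\bar\Sigma_Y),\quad \bar G(A)=\bar\Sigma_XV(A)-(\bar\Sigma_X-\bar\Sigma_Y).\tag{3.1}$$

**Fine score.** Let $\widehat\Sigma_X,\widehat\Sigma_Y$ be the Kendall matrices of a batch of $m$ observations from each sample. For $A\in\mathcal K$ with rows $a_i$, put
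$$\Omega=\{(j,l):|A_{jl}|\ge\nu/2\},\qquad N_j=\{l:(j,l)\in\Omega\},\qquad \ell=\log(1+|\Omega|/n).$$
For each $j$ with $N_j\neq\emptyset$, shrink the blocks $y_{ij}=(A\widehat\Sigma_Y)_{i,N_j}$, $1\le i\le d$, to
$$\tilde y_{ij}=\Big(1-\frac{r_{ij}}{\|y_{ij}\|_2}\Big)_+y_{ij},\qquad r_{ij}=C_0\|a_i\|_2\,\frac nm\sqrt{\frac{|N_j|+\ell}{n}} .$$
Here $C_0$ is a large constant, and $\tilde y_{ij}=0$ if $y_{ij}=0$. The fine score is defined on $\Omega$ by
$$\check G(A)_{j,N_j}=\sum_{i=1}^d(\widehat\Sigma_X)_{ji}\,\tilde y_{ij}-(\widehat\Sigma_X-\widehat\Sigma_Y)_{j,N_j}.\tag{3.2}$$
Shrinking whole neighborhoods makes the cost $\ell$ appear once per node rather than once per edge.

**Iteration.** Let $\mathcal G_\lambda(A)=\sum_{j,l}\int_0^{|A_{jl}|}(\lambda-z/b)_+\,dz$ be the minimax concave penalty [20]. Starting from $A_0=0$, compute
$$A_{t+1}=\operatorname*{argmin}_{A\in\mathcal K}\ \langle\widehat G_t,A\rangle+\frac{K^2}2\|A-A_t\|_F^2+\mathcal G_\lambda(A),\qquad 0\le t<2t_0 .\tag{3.3}$$

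- For $t<t_0$, take $\widehat G_t=\bar G(A_t)$.
- For $t\ge t_0$, compute $\Omega_t$ and $\check G(A_t)$ using an unused batch of size $m_t=\lfloor n/(4(2t_0-t)^2)\rfloor$. On $\Omega_t$, obtain $\widehat G_t$ by clipping each entry of $\check G(A_t)$ to within $\lambda/4$ of the corresponding entry of $\bar G(A_t)$. Off $\Omega_t$, take $\widehat G_t=\bar G(A_t)$.

The estimator is $\widehat\Delta=A_{2t_0}$. It solves $O(\log n)$ strongly convex programs. The batches fit into the second half of the data, since $\sum_tm_t\le\pi^2n/24$. Also $k\ge1$ and $m_t\ge2$ when $n\ge C\log d$.

## 4 Main Theory

Our Frobenius bounds use a single assumption.

**Assumption 4.1.** For a known $K\ge1$, the eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[1/K,K]$, and $\|\Sigma_X\|_1\le K$.

This implies $\|\Delta^*\|_2\le K$. For the entrywise statement we add the remaining three norm conditions of [18].

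**Assumption 4.2.** $\|\Sigma_Y\|_1$, $\|\Theta_X\|_1$ and $\|\Theta_Y\|_1$ are at most $K$.

Let $S=\mathrm{supp}(\Delta^*)$ and $s=|S|$. We begin with graphs whose nonzero entries are all large.

**Theorem 4.3.** Suppose Assumption 4.1 holds, $n\ge C\log d$, $s\ge2$ and $\min_S|\Delta^*_{jl}|\ge C_1\sqrt{\log d/n}$. Then
$$\mathbb E\|\widehat\Delta-\Delta^*\|_F^2\le C\,\frac{s+\|\Delta^*\|_F^2\log(1+s/n)}n .$$
If Assumption 4.2 also holds, the modification $\widetilde\Delta$ constructed in Appendix A satisfies, with probability at least $1-2/s$,
$$\mathrm{supp}(\widetilde\Delta)=S,\qquad\|\widetilde\Delta-\Delta^*\|_{\infty,\infty}\le C\sqrt{\frac{\log s}n},\qquad\|\widetilde\Delta-\Delta^*\|_F\le\|\widehat\Delta-\Delta^*\|_F .$$

**Remark 4.4.** Compared with Theorem 4.4 of [18], the factor $M$ has left both the signal condition and the error bounds. Support recovery alone already follows from CLIME [4, 11], which we use for that step.

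For the general case, let $S_1=\{(j,l):|\Delta^*_{jl}|\ge\nu\}$, $s_1=|S_1|$ and $s_2=s-s_1$. The following is our main result.

**Theorem 4.5.** Suppose Assumption 4.1 holds and $n\ge C\log d$. Then, for all $s_1$ and $s_2$,
$$\mathbb E\|\widehat\Delta-\Delta^*\|_F^2\le C\psi,\qquad \psi=\frac{1+s_1+\|\Delta^*_{S_1}\|_F^2\log(1+s_1/n)+s_2\log d}{n}.$$

**Remark 4.6.** Since $\|\Delta^*\|_F\le M$ and $\log(1+s_1/n)\le s_1$, the order of $\psi$ never exceeds (1.1) when $M,s\ge1$. The gain can be polynomial. For $s$ entries of constant size, the bound (1.1) is at least of order $s^3/n$, whereas $\psi\asymp s\log(e+s/n)/n$. Our guarantee is in mean square, while (1.1) is stated in probability.

Finally, let $\mathcal P(s_1,s_2,R)$ consist of the models that satisfy Assumption 4.1 and $\|\Delta^*\|_F\le R$, with at most $s_1$ entries of magnitude at least $\nu$ and at most $s_2$ other nonzero entries.

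**Theorem 4.7.** Let $K\ge7$, $d\ge C$ and $n\ge C\log d$. Let $s_1,s_2\ge0$ be even, with $2\le s_1+s_2\le d/2$ and $R^2\ge C(s_1+s_2)\nu^2$. Then
$$\inf_{\Delta'}\ \sup_{\mathcal P(s_1,s_2,R)}\mathbb E\|\Delta'-\Delta^*\|_F^2\ \asymp\ \frac{s_1+\min(R^2,s_1)\log(1+s_1/n)+s_2\log d}n,$$
where the infimum is over all estimators. The lower bound holds for Gaussian models that also satisfy Assumption 4.2. Its first two terms hold even when $S$ is known.

**Remark 4.8.** Take $s_2=0$. In the range of Theorem 4.7, the oracle rate $s_1/n$ is attainable if and only if $\min(R^2,s_1)\log(1+s_1/n)\lesssim s_1$. This always holds when $s_1\lesssim n$. It fails for $R^2\asymp s_1$ when $s_1/n\to\infty$. Thus simply deleting $M^2$ from (1.1) gives a rate that no estimator attains.

## 5 Conclusions

We determined the minimax rate for semiparametric differential graphs with large and small entries, and attained it from $n\gtrsim\log d$ observations. Our estimator differs from that of [18], and we do not claim that it coincides with their support-restricted oracle estimator. The dependence on $K$, lower bounds for $s>d/2$, and empirical performance remain to be studied.

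## A Proof of Main Theorems

We first fix some notation. For a vector $v$, let $\|v\|_{(k)}$ be the Euclidean norm of its $k$ entries of largest magnitude (all entries if $k\ge d$). Put $|v|_k=\|v\|_2+\|v\|_1/\sqrt k$.

For a matrix $B$, let $\mathrm{ex}_\theta(B)=\|\mathrm{soft}_\theta B\|_F$. This is the Frobenius distance from $B$ to $\{Z:\|Z\|_{\infty,\infty}\le\theta\}$. Hence $\mathrm{ex}_{\theta+\theta'}(B+B')\le \mathrm{ex}_\theta(B)+\mathrm{ex}_{\theta'}(B')$.

Call a node *heavy* if its row of $\Delta^*$ has more than $k$ nonzero entries. A row contains at most $K^2/\nu^2\le k/2$ entries of $S_1$, so at most $2s_2/k$ nodes are heavy. Let $\Delta^\circ$ be $\Delta^*$ with the heavy rows and columns set to zero, and let $S^\circ$ be its support. Its rows are $k$-sparse and its operator norm is at most $K$. Therefore
$$\Delta^\circ\in\mathcal K,\qquad\|\Delta^\circ-\Delta^*\|_F^2\le4K^2s_2/k\le\lambda^2s_2.\tag{A.1}$$
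We measure progress by
$$\Phi(A)^2=\|A-\Delta^\circ\|_F^2+\frac{\lambda}{2K^2}\|A_{(S^\circ)^c}\|_{1,1}.$$

Put $\bar E_X=\bar\Sigma_X-\Sigma_X$, $\bar E_Y=\bar\Sigma_Y-\Sigma_Y$ and $\delta=1/(104K^3)$. Let $\mathcal E$ be the event that

- **(E1)** $\|\bar E_Xv\|_{(k)}\le\delta|v|_k$ and $\|\bar E_Yv\|_{(k)}\le\delta|v|_k$ for all $v$;
- **(E2)** all entries of $\bar E_X$, $\bar E_Y$, $\Delta^\circ\bar E_Y$ and $\bar E_XV(\Delta^\circ)$ have magnitude at most $k^{-1/2}$.

This event depends only on the first half of the data, and $\mathbb P(\mathcal E^c)\le d^{-6}$ by Lemma C.2. We prove Theorem 4.5 first, because the other theorems use it.

*Proof of Theorem 4.5.* Write $U_t=A_t-\Delta^\circ$, $\Phi_t=\Phi(A_t)$, and $\Omega_t=\emptyset$ for $t<t_0$.

**Step 1: the score error.** Decompose $\bar G(A_t)=G(A_t)+Z+H'$, where $\|Z\|_{\infty,\infty}\le\lambda/4$ and
$$\|H'\|_F=\chi_t:=\mathrm{ex}_{\lambda/4}\big(\bar G(A_t)-G(A_t)\big).$$
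If $H'$ were zero, each clipping interval would contain the corresponding entry of $G(A_t)$. Translating an interval moves a clipped value by at most the size of the translation. Consequently
$$\widehat G_t=G(A_t)+\zeta_t+H_t,\qquad\|\zeta_t\|_{\infty,\infty}\le\lambda/2,\qquad\|H_t\|_F\le\chi_t,\tag{A.2}$$
with $|\zeta_t|\le|\check G(A_t)-G(A_t)|$ entrywise on $\Omega_t$.

**Step 2: one iteration.** The objective in (3.3) is $(K^2-1/b)$-strongly convex. It has the subgradient $\widehat G_t-K^2U_t+P$ at $\Delta^\circ$, where $P$ is the derivative of the penalty on $S^\circ$ and $P=\lambda\,\mathrm{sign}(U_{t+1})$ off $S^\circ$. That derivative is bounded by $\lambda$ and vanishes at magnitudes at least $\nu$. Thus $\|P_{S^\circ}\|_F\le\lambda\sqrt{s_2}$.

Since $\Delta^\circ\in\mathcal K$, strong convexity and the optimality of $A_{t+1}$ give
$$(K^2-1/b)\|U_{t+1}\|_F^2\le\langle K^2U_t-\widehat G_t-P,\ U_{t+1}\rangle .$$
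Insert (A.2) and $G(A_t)=\Sigma_XU_t\Sigma_Y+\Sigma_X(\Delta^\circ-\Delta^*)\Sigma_Y$. The map $U\mapsto\Sigma_XU\Sigma_Y$ is self-adjoint with spectrum in $[K^{-2},K^2]$, and $K^{-2}=4/b$.

Off $S^\circ$, the terms $P$ and $\zeta_t$ together contribute at most $-\frac\lambda2\|(U_{t+1})_{(S^\circ)^c}\|_{1,1}$. After moving this to the left, the left side is at least $(K^2-1/b)\Phi_{t+1}^2$. Cauchy–Schwarz and (A.1) then yield
$$(K^2-1/b)\Phi_{t+1}\le(K^2-4/b)\Phi_t+\chi_t+\|(\zeta_t)_{S^\circ}\|_F+C\lambda\sqrt{s_2}.\tag{A.3}$$
This inequality holds for every realization of the data.

**Step 3: a preliminary bound.** Let $\gamma=(K^2-2/b)/(K^2-1/b)\le1-1/(4K^4)$, so that $\gamma^{t_0}\le n^{-1/2}$. On $\mathcal E$, Lemma B.1 gives $\chi_t\le\Phi_t/b$. Also $\|(\zeta_t)_{S^\circ}\|_F\le\lambda\sqrt s$ and $\Phi_0\le K\sqrt s$. Iterating (A.3), we get on $\mathcal E$
$$\Phi_t\le C\lambda\sqrt s\qquad\text{for } t\ge t_0.\tag{A.4}$$
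Put $R_1=\|\Delta^*_{S_1}\|_F$, so that $s_1\nu^2\le R_1^2\le K^2s_1$. For $t\ge t_0$, (A.4) implies
$$|\Omega_t|\le s+4\Phi_t^2/\nu^2\le Cs,\qquad\|A_t\|_F^2\le C(R_1^2+\lambda^2s_2).\tag{A.5}$$

**Step 4: refinement.** For $t\ge t_0$, let $e_t=\|(\check G(A_t)-G(A_t))_{\Omega_t}\|_F$. Condition on the data used before step $t$, which determine $\mathcal E$ and $A_t$. Lemma B.2, (A.5) and $n/m_t\le8(2t_0-t)^2$ give
$$\mathbb E[e_t^2\mathbf 1_{\mathcal E}]\le C(2t_0-t)^6\,\frac{s+(R_1^2+\lambda^2s_2)\log(1+s/n)}n\le C(2t_0-t)^6\psi .$$
The last step uses $\log(1+s/n)\le n$ and
$$R_1^2\log(1+s/n)\le R_1^2\log(1+s_1/n)+\frac{R_1^2s_2}{n+s_1}\le R_1^2\log(1+s_1/n)+K^2s_2 .$$

On $(S^\circ\cap S_1)\setminus\Omega_t$, every entry of $U_t$ has magnitude at least $\nu/2$. Hence $|S^\circ\setminus\Omega_t|\le s_2+4\Phi_t^2/\nu^2$, and
$$\|(\zeta_t)_{S^\circ}\|_F\le e_t+\lambda\sqrt{s_2}+\Phi_t/b .$$
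On $\mathcal E$, (A.3) now gives $\Phi_{t+1}\le\gamma\Phi_t+C(e_t+\lambda\sqrt{s_2})$. By Minkowski's inequality,
$$\|\Phi_{2t_0}\mathbf 1_{\mathcal E}\|_{L_2}\le C\gamma^{t_0}\lambda\sqrt s+C\sqrt\psi\sum_{i\ge1}\gamma^{i-1}i^3\le C\sqrt\psi .$$

**Step 5: the complement of $\mathcal E$.** Let $W=\sup_{A\in\mathcal K}\|\bar G(A)-G(A)\|_F$. Using $\chi_t\le W$ in (A.3) gives $\Phi_{2t_0}\le C(W+\lambda d)$ for every realization. By Lemma B.1 and Cauchy–Schwarz,
$$\mathbb E[\Phi_{2t_0}^2\mathbf 1_{\mathcal E^c}]\le C\,\frac{d^3}{n}\,\mathbb P(\mathcal E^c)^{1/2}\le \frac Cn .$$
Together with (A.1), this proves the theorem. $\square$

*Proof of Theorem 4.3.* For large $C_1$ we have $s_2=0$, so the first claim follows from Theorem 4.5. For the second, put $\epsilon_0=\sqrt{\log d/n}$. The constants below do not depend on $C_1$. If a step of the construction is undefined, we output $\widehat\Delta$.

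Let $\widehat\Theta_X$ minimize $\|\Theta\bar\Sigma_X-I\|_{\infty,\infty}$ over symmetric $\Theta$ with $\|\Theta\|_1\le K$, and define $\widehat\Theta_Y$ likewise. Set
$$P=\widehat\Theta_X\Sigma_X,\qquad Q=\widehat\Theta_Y\Sigma_Y,\qquad D=\widehat\Theta_X(\Sigma_X-\Sigma_Y)\widehat\Theta_Y=P\Delta^*Q^\top .$$
The true precision matrices are feasible. So on $\mathcal E$, all entries of $P-I$ and $Q-I$ have magnitude at most $C\epsilon_0$. The same then holds for $\widehat\Theta_X-\Theta_X=(P-I)\Theta_X$ and for $\widehat\Theta_Y-\Theta_Y$. Thresholding $\widehat\Theta_Y-\widehat\Theta_X$ at $C_1\epsilon_0/2$ therefore recovers $S$.

Estimate $P,Q,D$ by substituting the Kendall matrices of the second half of the data. Restrict these matrices and their estimates $\widehat P,\widehat Q,\widehat D$ to the at most $s$ nodes met by $S$. The identity $D=P\Delta^*Q^\top$ is preserved. By Lemma C.1 and a union bound, with conditional probability at least $1-1/s$, all entrywise errors are at most $\epsilon_1=C\sqrt{\log s/n}\le C\epsilon_0$.

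Put $\widetilde P=\mathrm{soft}_{\epsilon_1}\widehat P$ and $\widetilde Q=\mathrm{soft}_{\epsilon_1}\widehat Q$. These are entrywise within $2\epsilon_1$ of $P,Q$ and no larger in magnitude. In particular their rows have $\ell_1$ norm at most $K^2$.

For $U$ supported on $S$, define $\mathcal L(U)=(\widetilde PU\widetilde Q^\top)_S$. Since $\|\Delta^*\|_1\le2K$, every row and column of $S$ has at most $2K/(C_1\epsilon_0)$ elements. Thus, for large $C_1$,
$$\|\mathcal L(U)-U\|_{\infty,\infty}\le\|(\widetilde P-I)U\widetilde Q^\top\|_{\infty,\infty}+\|U(\widetilde Q-I)^\top\|_{\infty,\infty}\le\frac{C}{C_1}\|U\|_{\infty,\infty}\le\frac12\|U\|_{\infty,\infty}.$$
So $\mathcal L$ is invertible, and its inverse has norm at most 2 for $\|\cdot\|_{\infty,\infty}$. Moreover, the entries of
$$\mathcal L(\Delta^*)-\widehat D_S=\big[(\widetilde P-P)\Delta^*\widetilde Q^\top+P\Delta^*(\widetilde Q-Q)^\top+D-\widehat D\big]_S$$
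have magnitude at most $C\epsilon_1$. Hence the symmetric part $\Delta'$ of $\mathcal L^{-1}(\widehat D_S)$ is entrywise within $C_2\epsilon_1$ of $\Delta^*$.

Define $\widetilde\Delta$ on $S$ by clipping $\widehat\Delta$ to within $C_2\epsilon_1$ of $\Delta'$, and set it to zero elsewhere. No entrywise error increases, and each is at most $2C_2\epsilon_1<C_1\epsilon_0$. This gives all three claims. The failure probability is at most $d^{-6}+1/s\le2/s$. $\square$

*Proof of Theorem 4.7.* The upper bound follows from Theorem 4.5, since $\|\Delta^*_{S_1}\|_F^2\le\min(R^2,K^2s_1)$.

We prove the lower bound one term at a time. All models are centered Gaussian with $\Sigma_Y=F\Sigma_XF$, for a known diagonal sign matrix $F$. The data are then equivalent to $2n$ draws from $N(0,\Sigma_X)$. The matrix $\Delta^*$ equals $-2\Theta_X$ on pairs of nodes with opposite signs and vanishes elsewhere. Unused coordinates are independent standard normals. We may assume $\nu\le1/8$.

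**Case 1: the term $s_1/n$.** Take $s_1/2$ independent pairs, each with opposite signs and correlation $\rho_g\in\{\nu,\nu+c/\sqrt n\}$. The nonzero entries of $\Delta^*$ are $2\rho_g/(1-\rho_g^2)\in[\nu,5\nu]$. These models lie in the class, satisfy Assumption 4.2 and share one support. Changing one $\rho_g$ costs Kullback–Leibler divergence $O(c^2)$. Assouad's lemma gives the bound.

**Case 2: the term $s_2\log d/n$.** Let $N=s_2/2\ge1$, and give the first $N$ nodes a negative sign. Match them injectively to the other nodes, with correlation $\rho=c\sqrt{\log d/n}$ in each pair. For small $c$, all entries of $\Delta^*$ are below $\nu$, and the norm conditions hold.

There are at least $(d/2)^N$ injections, and a Hamming ball of radius $N/2$ contains at most $2^Nd^{N/2}$ of them. For $d\ge256$, we can therefore select at least $d^{N/4}$ models whose differential graphs have pairwise squared distance at least $N\rho^2$. Each has divergence at most $2nN\rho^2$ from the model $\Sigma_X=I$. Fano's inequality gives the bound.

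**Case 3: the middle term.** Put $N=\lfloor s_1/6\rfloor$. If $N<144n$, Case 1 suffices. Otherwise set
$$\alpha=\min\Big(\frac14,\frac R{3\sqrt{s_1}}\Big)\ge\nu,\qquad \ell=\frac12\log\frac Nn\in[1,n],\qquad m=\big\lceil\sqrt{n/\ell}\,\big\rceil,\qquad\epsilon=\frac1{16m}.$$
We make a direct edge hard to distinguish from many weak indirect paths.

*The models.* For $1\le g\le N$, choose a bit $\omega_g$ and an $m$-element set $I_g\subset\{1,\dots,N\}$. We require that no index lies in more than $2m$ of these sets, as holds for cyclic intervals. Let $w_g=\mathbf 1_{I_g}/(4m)$, so that $\|w_g\|_2^2=\epsilon$.

Let $(a_i,a_i')$, $i\le N$, be independent pairs of standard normals with correlation $\alpha$. Define
$$x_g=\omega_gw_g^\top a+e_g,\qquad x_g'=\omega_gw_g^\top a'+e_g',\qquad z_g=\tfrac12x_g+\alpha x_g'+e_g''.$$
The Gaussian noise blocks $(e_g,e_g')$ and $e_g''$ are mutually independent and independent of $(a,a')$.

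- If $\omega_g=1$, then $(e_g,e_g')$ has covariance $(1-\epsilon)I$.
- If $\omega_g=0$, then $(e_g,e_g')$ has unit variances and correlation $\alpha\epsilon$.
- The variance of $e_g''$ is $v=\frac34-\alpha^2(1+\epsilon)\in[\frac23,\frac34]$.

In both cases $(x_g,x_g')$ has unit variances and correlation $\alpha\epsilon$. Hence all $5N\le d$ variables have variance one. Give $a_i'$ and $x_g'$ negative signs.

*Membership in the class.* We have $\Sigma_X=(I-B)^{-1}D(I-B)^{-\top}$, where $B$ collects the regression coefficients and $D$ is the covariance of $(a,a')$ and the noise. Here $B^3=0$, all row and column sums of $B$ are at most $3/4$, $\|D\|_1\le5/4$ and $\|D^{-1}\|_1\le3/2$. Therefore
$$\|\Sigma_X\|_1\le(37/16)^2\cdot\tfrac54<7,\qquad\|\Theta_X\|_1\le(7/4)^2\cdot\tfrac32<7 .$$
The same bounds hold for $Y$, so Assumptions 4.1 and 4.2 are satisfied.

Reading $\Theta_X$ from the Gaussian density shows that, up to symmetry, the nonzero entries of $\Delta^*$ are
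$$\Delta^*_{a_ia_i'}=\frac{2\alpha}{1-\alpha^2},\qquad\Delta^*_{z_gx_g'}=\frac{2\alpha}v,\qquad\Delta^*_{x_gx_g'}=-\frac\alpha v+(1-\omega_g)\frac{2\alpha\epsilon}{1-\alpha^2\epsilon^2}.$$
These $6N\le s_1$ entries have magnitudes in $[\alpha,3\alpha]$, so $\|\Delta^*\|_F\le R$. All the models have the same support.

*Testing one bit.* Draw the bits independently and uniformly. Independently, draw $(I_g)_g$ uniformly from the admissible configurations. Fix $g$ and condition on all $(\omega_{g'},I_{g'})$ with $g'\neq g$. At most $N/2$ indices already lie in $2m$ sets. So $I_g$ is uniform among the $m$-subsets of a set of size at least $N/2$.

Let $P_0$ be the law of the data when $\omega_g=0$, which does not depend on $I_g$. Let $L_w$ be the likelihood ratio of $(\omega_g,w_g)=(1,w)$ against $P_0$. The conditional laws of all other variables cancel, so $L_w$ involves only $(a,a',x_g,x_g')$.

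Pass to the standardized versions of $(a+a',\,x_g+x_g')$ and $(a-a',\,x_g-x_g')$. These two blocks are independent under both hypotheses, and standard normal under $P_0$. Under $(1,w)$, their cross-covariance vectors are $\sqrt{\kappa_\pm}\,w$, where $\kappa_\pm=(1\pm\alpha)/(1\pm\alpha\epsilon)\le2$. For $w,w'$ with supports $I,I'$, Lemma D.2 gives
$$\mathbb E_0L_wL_{w'}=\prod_\pm(1-\kappa_\pm\langle w,w'\rangle)^{-2n}\le e^{16n\langle w,w'\rangle}\le e^{\ell|I\cap I'|}.$$
For independent $I,I'$, the overlap is hypergeometric. Its moment generating function is at most that of the corresponding binomial. Since $m^2\le4n$, the mixture $P_1$ under $\omega_g=1$ satisfies
$$1+\chi^2(P_1,P_0)\le\Big(1+\frac{2me^\ell}N\Big)^m\le\exp\big(8\sqrt{n/N}\big)<2 .$$
Thus $\mathrm{TV}(P_0,P_1)\le1/2$.

The two possible values of $\Delta^*_{x_gx_g'}$ differ by at least $2\alpha\epsilon$. Every estimator of this entry therefore has Bayes risk at least $c\alpha^2\epsilon^2$. Summing over $g$ and using $\epsilon^2\ge\ell/(1024n)$, the total Bayes risk is at least
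$$cN\alpha^2\ell/n\ \ge\ c\min(R^2,s_1)\log(1+s_1/n)/n.\qquad\square$$

## B Lemmas in the Proof of Main Theorems

**Lemma B.1** (Coarse score). On $\mathcal E$, every $A\in\mathcal K$ satisfies
$$\mathrm{ex}_{\lambda/4}\big(\bar G(A)-G(A)\big)\le\Phi(A)/b .$$
In addition, $W=\sup_{A\in\mathcal K}\|\bar G(A)-G(A)\|_F$ satisfies $\|W\|_{L_4}\le Cd^{3/2}/\sqrt n$.

*Proof.* We repeatedly use the following fact, which follows by bounding the $k$-th largest entry:
$$\|v\|_{(k)}\le\theta\sqrt k\quad\Longrightarrow\quad\mathrm{soft}_\theta v\text{ is $k$-sparse and }\|\mathrm{soft}_\theta v\|_2\le\|v\|_{(k)}.\tag{B.1}$$

Let $u_i$ be the rows of $U=A-\Delta^\circ$, and put $\Lambda^2=\sum_i|u_i|_k^2$. Rows of matrices in $\mathcal K$ have $|\cdot|_k\le2K$, so $|u_i|_k\le4K$. Let $u_i'$ be the part of $u_i$ outside $S^\circ$. Then $|u_i|_k\le2\|u_i\|_2+\|u_i'\|_1/\sqrt k$ and $\|u_i'\|_1\le K\sqrt k$. Hence
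$$\Lambda^2\le8\|U\|_F^2+\frac{2K}{\sqrt k}\|A_{(S^\circ)^c}\|_{1,1}\le8\Phi(A)^2 .$$
With $D=V(A)-V(\Delta^\circ)$, decompose
$$\bar G(A)-G(A)=\underbrace{\Sigma_X(V(A)-A\Sigma_Y)}_{(i)}+\underbrace{\bar E_XD}_{(ii)}+\underbrace{\bar E_XV(\Delta^\circ)-\bar E_X+\bar E_Y}_{(iii)}.\tag{B.2}$$

For term (i), apply (E1) and (B.1) to the rows of $U\bar E_Y$ with $\theta=4K/\sqrt k$, and apply (E2) to $\Delta^\circ\bar E_Y$. This gives
$$A\bar\Sigma_Y=A\Sigma_Y+Z+H,\qquad\|Z\|_{\infty,\infty}\le\mu,\qquad\|H\|_F\le\delta\Lambda .$$
The matrix $\mathrm{soft}_\mu(A\Sigma_Y+Z)$ is entrywise no larger in magnitude than $A\Sigma_Y$, so $\Pi$ leaves it unchanged. Thus $\Psi(A\Sigma_Y+Z)=\mathrm{soft}_{2\mu}(A\Sigma_Y+Z)$, which is entrywise within $3\mu$ of $A\Sigma_Y$.

As $\Psi$ is 1-Lipschitz in Frobenius norm, $\mathrm{ex}_{3\mu}(V(A)-A\Sigma_Y)\le\delta\Lambda$. The bounds $\|\Sigma_X\|_1,\|\Sigma_X\|_2\le K$ then give $\mathrm{ex}_{3K\mu}((i))\le K\delta\Lambda$.

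For term (ii), every row $a$ of $A$ or $\Delta^\circ$ has $\|\bar\Sigma_Ya\|_{(k)}\le K^2+2K\delta\le\mu\sqrt k$. By (B.1), the $i$-th row of $\mathrm{soft}_\mu(A\bar\Sigma_Y)-\mathrm{soft}_\mu(\Delta^\circ\bar\Sigma_Y)$ is $2k$-sparse. Its norm is therefore at most $\sqrt2\|\bar\Sigma_Yu_i\|_{(k)}\le3K|u_i|_k$. It follows that $\|D\|_F\le3K\Lambda$.

The columns of $V(\cdot)$ have norm at most $K^2$ and at most $K^4/\mu^2\le k$ nonzero entries. So each column $v$ of $D$ has $|v|_k\le2.5\|v\|_2\le\mu\sqrt k$. By (E1) and (B.1), $\mathrm{ex}_\mu((ii))\le8K\delta\Lambda$.

By (E2), term (iii) has entries of magnitude at most $3/\sqrt k\le\mu$. Since $3K\mu+2\mu\le\lambda/4$, subadditivity yields
$$\mathrm{ex}_{\lambda/4}\big(\bar G(A)-G(A)\big)\le9K\delta\Lambda\le26K\delta\,\Phi(A)=\Phi(A)/b .$$

For the last claim, we always have $\|V(A)-A\Sigma_Y\|_F\le2\mu d+K\|\bar E_Y\|_F$ and $\|V(A)\|_2\le K^2\sqrt d$. Hence $W\le C(\mu d+\sqrt d\,\|\bar E_X\|_F+\|\bar E_Y\|_F)$. Apply Lemma C.1 to each entry with $p=4$. $\square$

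**Lemma B.2** (Fine score). Fix $A\in\mathcal K$ and a batch size $2\le m\le n$, and put $h=n/m$. If $C_0$ is large enough, then
$$\mathbb E\|(\check G(A)-G(A))_\Omega\|_F^2\le Ch^3\,\frac{|\Omega|+\|A\|_F^2\log(1+|\Omega|/n)}n .$$

*Proof.* Let $E_X,E_Y$ be the errors of the batch Kendall matrices, and put $q_j=|N_j|+\ell$. Sums over $j$ run over the at most $|\Omega|$ rows with $N_j\ne\emptyset$. For these rows $1\le q_j\le2n$, since $|N_j|\le4K^2/\nu^2\le k$ and $\ell\le n$. The error in row $j$ is
$$\underbrace{(\Sigma_XAE_Y-E_X+E_Y)_{j,N_j}}_{(i)}+\underbrace{\sum_i(\Sigma_X)_{ji}(\tilde y_{ij}-y_{ij})}_{(ii)}+\underbrace{\sum_i(E_X)_{ji}\,\tilde y_{ij}}_{(iii)}.$$

By Lemma C.1, term (i) contributes at most $C|\Omega|/m$ to the mean squared error.

For term (ii), let $\beta_j=\sum_i|(\Sigma_X)_{ji}|\,\|a_i\|_2$. The bound $\|\Sigma_X\|_1\le K$ gives $\beta_j\le K^2$ and $\sum_j\beta_j^2\le K^2\|A\|_F^2$. Since $\|\tilde y_{ij}-y_{ij}\|_2\le r_{ij}$, this term contributes at most
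$$\frac{C_0^2h^2}n\sum_j\beta_j^2(|N_j|+\ell)\le\frac{Ch^2}n\big(|\Omega|+\ell\|A\|_F^2\big).$$

For term (iii), condition on the $Y$-batch. By Lemma C.1, the contribution is at most $(C/m)\sum_{i,j}\mathbb E\|\tilde y_{ij}\|_2^2$. With $Z_{ij}=\|(AE_Y)_{i,N_j}\|_2$, we have
$$\|\tilde y_{ij}\|_2\le\|(A\Sigma_Y)_{i,N_j}\|_2+(Z_{ij}-r_{ij})_+ .$$
The squares of the first summands add up to at most $K^4|\Omega|$.

For the second summands, we may assume $a_i\ne0$. Take a $1/2$-net of the unit sphere in $\mathbb R^{N_j}$ with at most $5^{|N_j|}$ points. Lemma C.1 with $p=2q_j$ gives
$$\|Z_{ij}\|_{L_p}\le C\,5^{|N_j|/p}\|a_i\|_2\Big(\sqrt{\frac pm}+\frac pm\Big)\le \frac{r_{ij}}e$$
for large $C_0$. Consequently
$$\mathbb E(Z_{ij}-r_{ij})_+^2\le r_{ij}^{2-p}\,\mathbb EZ_{ij}^p\le r_{ij}^2e^{-2q_j}\le Ch^2\|a_i\|_2^2\,e^{-\ell}/n .$$
The sum over $i,j$ is at most $Ch^2\|A\|_F^2|\Omega|e^{-\ell}/n$. This is at most $Ch^2\|A\|_F^2\,\ell$, because $x/(1+x)\le\log(1+x)$. Adding the three contributions proves the lemma. $\square$

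## C Auxiliary Lemmas

**Lemma C.1.** Let $\widehat\Sigma$ be the Kendall matrix of $m\ge2$ transelliptical observations with $\|\Sigma\|_2\le K$. For fixed vectors $u,v$ and $p\ge2$,
$$\|u^\top(\widehat\Sigma-\Sigma)v\|_{L_p}\le C\|u\|_2\|v\|_2\big(\sqrt{p/m}+p/m\big).$$

*Proof.* Let $u,v$ be unit vectors. By rank invariance, we may take $X_i=\xi_i\Sigma^{1/2}\eta_i$. Fix an odd integer $r$. The entrywise power $\widehat T^{\circ r}$ is the average of $ww^\top$ over all $r$-tuples of pairs, where $w=\sigma_{e_1}\circ\dots\circ\sigma_{e_r}$.

The rows $\theta_j$ of $\Sigma^{1/2}$ are unit vectors with $\sum_j\theta_j\theta_j^\top\preceq KI$. Given the radii, $w_j$ is a function of $(\langle\theta_j,\eta_i\rangle)_{i\le m}$. It is a symmetric random sign, because $r$ is odd and negating all $\eta_i$ negates it. Applying Lemma D.1 successively to $\eta_1,\dots,\eta_m$ gives
$$\mathbb Ee^{t\langle u,w\rangle}\le\prod_j\cosh(2Ktu_j)^{1/(2K)}\le e^{Kt^2}.$$
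Hence $\langle u,w\rangle\langle v,w\rangle$ has sub-exponential norm at most $C$, and its mean has magnitude at most $2K$. Both bounds are uniform in $r$ and the tuple.

Group the tuples into orbits under permutations of the sample. Each orbit contains $N=\max(1,\lfloor m/(2r)\rfloor)\ge m/(4r)$ tuples that use disjoint sets of observations. Averaging over permutations writes the orbit average as a convex combination of means of $N$ i.i.d. terms. Bernstein's and Minkowski's inequalities give
$$\|u^\top(\widehat T^{\circ r}-\mathbb E\widehat T^{\circ r})v\|_{L_p}\le Cr\big(\sqrt{p/m}+p/m\big).$$

If the pairs in a tuple are disjoint, then $\mathbb Eww^\top=T^{\circ r}$. Using such a tuple, from a larger sample if necessary, shows that $|u^\top T^{\circ r}v|\le2K$. The remaining tuples form a fraction at most $2r^2/m$ of the total. Therefore
$$|u^\top(\mathbb E\widehat T^{\circ r}-T^{\circ r})v|\le8Kr^2/m .$$
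The sine series contains only odd powers, with coefficients of magnitude $(\pi/2)^r/r!$. Summing the last two bounds against these coefficients completes the proof. $\square$

**Lemma C.2.** If $c_0$ is small enough and $k\ge1$, then $\mathbb P(\mathcal E^c)\le d^{-6}$.

*Proof.* Choose a $1/4$-net of the unit sphere on each support of size $\min(k,d)$. These nets have at most $(9d)^k$ points in total. Apply Lemma C.1 with $p=Ck\log d$, Markov's inequality and a union bound. With probability at least $1-d^{-6}/2$, both $\bar E\in\{\bar E_X,\bar E_Y\}$ satisfy
$$|u^\top\bar Ev|\le C(\sqrt{c_0}+c_0)\le\delta$$
for all $k$-sparse unit vectors $u,v$. Sorting the entries of any vector $v$ into blocks of size $k$ writes it as a sum of $k$-sparse vectors whose norms total at most $|v|_k$. This proves (E1).

Each of the $4d^2$ entries in (E2) has the form $u^\top\bar Ev$ with $\|u\|_2\|v\|_2\le K^2$. The vectors are independent of the error matrix concerned, because $V(\Delta^\circ)$ depends only on the $Y$-sample. Apply Lemma C.1 with $p=C\log d$. With probability at least $1-d^{-6}/2$, all these entries have magnitude at most $C\sqrt{\log d/n}\le k^{-1/2}$. $\square$

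## D Additional Lemmas

The first lemma is the spherical Brascamp–Lieb inequality of Carlen, Lieb and Loss, as extended by Barthe, Cordero-Erausquin and Maurey. We use it with all weights equal to $1/K$.

**Lemma D.1** ([2, Section 3.1]). Let $\eta$ be uniform on the unit sphere of $\mathbb R^d$. Let $\theta_j$ be unit vectors with $\sum_j\theta_j\theta_j^\top\preceq KI$. For nonnegative measurable functions $F_j$,
$$\mathbb E\prod_jF_j(\langle\theta_j,\eta\rangle)\le\prod_j\big(\mathbb EF_j(\langle\theta_j,\eta\rangle)^{2K}\big)^{1/(2K)}.$$

The second is a classical Gaussian identity.

**Lemma D.2.** For $u\in\mathbb R^N$ with $\|u\|_2<1$, let $L_u$ be the density of $N\big(0,\big(\begin{smallmatrix}I&u\\u^\top&1\end{smallmatrix}\big)\big)$ with respect to the standard normal law $P_0$. Then $\mathbb E_0L_uL_{u'}=(1-\langle u,u'\rangle)^{-1}$.

*Proof.* Let $h_r$ be the orthonormal Hermite polynomials. For $u\ne0$, Mehler's formula gives
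$$L_u(a,x)=\sum_{r\ge0}\|u\|_2^r\,h_r\big(\langle u,a\rangle/\|u\|_2\big)\,h_r(x).$$
Orthogonality yields $\mathbb E_0L_uL_{u'}=\sum_{r\ge0}\langle u,u'\rangle^r$. The case $u=0$ is immediate. $\square$
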